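\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathcal R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Dimension-Free Conditions for Synchronization of\\
Directed Networks of Piecewise-Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider identical piecewise-smooth agents that satisfy a relaxed QUAD
condition and interact through a diffusive layer and a sign layer. The known
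global synchronization thresholds for this model require undirected layers. We
allow two arbitrary weighted directed graphs, with inner coupling matrices that,
in the QUAD metric, are symmetric positive semidefinite and nonnegative diagonal,
respectively. To each pair of graphs we associate a region of gains, tested by a
convex feasibility problem. Inside it, all Filippov solutions synchronize, in
every state dimension. For positive gains outside its closure, some admissible
agent of dimension at most $N(N-1)/2+3$, where $N$ is the number of nodes, gives
the network a non-synchronous equilibrium. The region is thus exact, up to its
boundary, in the worst case over agents and dimensions. We compute it for acyclic
layers with a common ordering, and we construct a planar agent that no positive
gains synchronize on a directed ring of four nodes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

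Relays, power converters and mechanisms with dry friction are modelled by
\emph{piecewise-smooth} (PWS) vector fields \cite{filippov}. Their jumps can
separate nearby trajectories at a speed that does not vanish with the distance,
so linear diffusion may fail to synchronize a network of such agents. A remedy is
to add a second layer of links that carry the signs of the state differences.
Since sensing and communication often work in one direction only, one would like
to know when this remedy works on directed graphs.

In \cite{source}, Coraggio, DeLellis, Hogan and di Bernardo proved global
synchronization of discontinuous QUAD agents on undirected graphs. Under a relaxed
QUAD condition, they also found thresholds on the diffusive and sign gains for two
agents, and simulated larger multiplex networks. Thresholds for $N$ agents were
then proved in \cite{automatica}, in terms of the algebraic connectivity of one
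layer and the minimum density of the other, and heterogeneous agents were treated
in \cite{hetero}. All these conditions are sufficient ones, and their proofs use
the symmetry of the layers. On directed graphs, linear coupling is covered by the
Lyapunov method of Wu and Chua \cite{wuchua,wumatrix,wumulti}; see also
\cite{luchen}. Sign coupling of scalar integrators on directed graphs is analysed
in \cite{wei} and, with disturbances, in \cite{li}. We are not aware of a criterion
for the agents of \cite{source,automatica} on general directed multiplex networks.

\textit{Main contributions.\ }
We determine, up to a boundary set of measure zero, which positive gains
synchronize all agents with given QUAD and jump bounds, on any pair of weighted
directed layers. The inner coupling matrices are subject to
Assumption~\ref{ass:inner}. Theorem~\ref{thm:suff} gives a sufficient condition,
which contains the thresholds of \cite{source,automatica} in the sense of
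Remark~\ref{rem:undirected}. Theorem~\ref{thm:nec} is the converse: no method of
proof can enlarge the resulting region beyond its closure, as long as the
conclusion is to hold for the whole class of agents in every dimension. For a
particular agent, or a fixed small dimension, we claim only sufficiency.

The criterion shows that directed layers behave differently from undirected ones.
On directed trees with a common ordering, the critical gains do not depend on the
size of the network. On a directed ring of four nodes, a single planar agent
defeats all positive gains, so the theorem of \cite{automatica} does not extend
even to balanced, strongly connected graphs. Finally, a directed sign layer can
destroy the synchronization that diffusion achieves alone.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:prelim} the
assumptions, the gain region and two lemmas. The main theorems are proved in
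Section~\ref{sec:conv} and applied to specific structures in
Section~\ref{sec:multiplex}. Section~\ref{sec:concl} lists what remains open.

\section{Network model}
\label{sec:model}

We study $N\ge2$ agents with states $x_i\in\R^n$, governed by
\begin{equation}\label{eq:net}
\dot x_i=f(x_i;t)+c\sum_{j=1}^N A_{ij}\Gamma(x_j-x_i)
+c_\rd\sum_{j=1}^N A^\rd_{ij}\Gamma_\rd\sign(x_j-x_i).
\end{equation}
Here $f$ is Borel and locally bounded, $c,c_\rd\ge0$, and
$\Gamma,\Gamma_\rd\in\R^{n\times n}$. The adjacency matrices $A$ and $A^\rd$ are
nonnegative with zero diagonal, and need not be symmetric. Their Laplacians are
$L=\diag(A\one)-A$ and $L_\rd=\diag(A^\rd\one)-A^\rd$.

Write \eqref{eq:net} as $\dot x=F(x;t)$, where $x\in\R^{nN}$ stacks the states. A
\emph{Filippov solution} \cite{filippov} is an absolutely continuous curve that
satisfies, for almost all $t$,
\begin{equation}\label{eq:fil}
\dot x\in\mathcal F[F](x;t)\triangleq\bigcap_{\delta>0}\ \bigcap_{\mathcal N\text{ null}}
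\overline{\mathrm{co}}\,F(\mathcal B_\delta(x)\setminus\mathcal N;t).
\end{equation}

\begin{definition}[Synchronization]
Network \eqref{eq:net} is \emph{globally synchronizable} if
$\|x_i(t)-x_j(t)\|\to0$ as $t\to\infty$, for all $i,j$ and every Filippov solution.
\end{definition}

\textit{Notation.\ }
The maps $\sign(\cdot)$ and $|\cdot|$, and inequalities between vectors, are
entrywise; inequalities between symmetric matrices refer to definiteness;
$\|\cdot\|$ is the Euclidean norm; $\mathcal B_\delta(x)$ is an open ball;
$\sym(\cdot)$ is the symmetric part; $\one_S$ is the indicator vector of a set $S$
of nodes. For $y\in\R^N$ we put $y_{ij}\triangleq y_i-y_j$. The \emph{column}
$x^h\in\R^N$ collects the $h$-th components of $x_1,\dots,x_N$.

\section{Mathematical preliminaries}
\label{sec:prelim}

The agents satisfy the relaxed QUAD condition of \cite[Assumption~2]{source}. The
usual QUAD condition is the case $m=0$.

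\begin{assumption}\label{ass:f}
There are $P=P\T>0$, $Q\in\R^{n\times n}$ and $m\in\R^n$, $m\ge0$, such that, for
all $\xi,\xi'\in\R^n$ and $t\ge0$,
\[
(\xi-\xi')\T P[f(\xi;t)-f(\xi';t)]\le(\xi-\xi')\T Q(\xi-\xi')+m\T|\xi-\xi'|.
\]
\end{assumption}

Taking $\xi'=0$ gives $x\T(I_N\otimes P)F(x;t)\le C(1+\|x\|^2)$ on bounded time
intervals, so Filippov solutions exist for all $t\ge0$.

\begin{assumption}\label{ass:inner}
The matrix $G\triangleq P\Gamma$ is symmetric positive semidefinite,
$P\Gamma_\rd=\diag(\gamma)$ with $\gamma\ge0$, and there are $q,\mu\ge0$ with
\[
\sym(Q)<qG,\qquad m\le\mu\gamma .
\]
\end{assumption}

When both assumptions hold, we say that $(f,\Gamma,\Gamma_\rd)$ is \emph{of class}
$(q,\mu)$. If $G>0$ and $\gamma>0$, one may take any $q>\|Q\|/\lambda_{\min}(G)$
and $\mu=\max_h m_h/\gamma_h$. These are the two ratios that appear in
\cite[Theorem~3]{source}.

A \emph{weighting} is a family $w_{ij}=w_{ji}\ge0$, indexed by all pairs of
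distinct nodes, whose positive entries form a connected graph on the $N$ nodes. It
need not be supported on the links of either layer. Its Laplacian $U$ and total
variation $T_w$ are given by
\[
y\T Uv=\sum_{i<j}w_{ij}y_{ij}v_{ij},\qquad T_w(y)=\sum_{i<j}w_{ij}|y_{ij}|.
\]
A \emph{ranking} $\sigma$ is a total order on the nodes. A vector $y\in\R^N$ is
\emph{compatible} with $\sigma$ if $y_i\ge y_j$ whenever $i$ ranks above $j$. We set
\[
k^\sigma_i\triangleq\sum_jA^\rd_{ij}\sign(y_i-y_j),
\]
where $y$ is any compatible vector with distinct entries. An \emph{ordered cut} is
a pair $(\sigma,S)$ in which $S$ consists of the top $r$ nodes of $\sigma$, for
some $1\le r<N$.

\begin{definition}[Gain region]\label{def:region}
For a weighting $w$, let
\begin{equation}\label{eq:ab}
a(w)\triangleq\min_{y\perp\one,\ \|y\|=1}\frac{y\T ULy}{y\T Uy},\qquad
b(w)\triangleq\min_{(\sigma,S)}
\frac{\sum_{i\in S,\,j\notin S}w_{ij}(k^\sigma_i-k^\sigma_j)}
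{\sum_{i\in S,\,j\notin S}w_{ij}} .
\end{equation}
The \emph{gain region} of the two layers is
\[
\Reg\triangleq\{(\alpha,\beta)\in\R^2:\ \alpha<a(w)\text{ and }\beta<b(w)
\text{ for some weighting }w\}.
\]
\end{definition}

The index $a(w)$ comes from the theory of linear coupling \cite{wuchua,wumatrix},
and $b(w)$ is its counterpart for the sign layer. Testing $(\alpha,\beta)\in\Reg$
is a convex problem in $w$, with one linear matrix inequality and finitely many
linear inequalities, one per ordered cut. The set $\Reg$ is open, and decreasing
both coordinates of a point of $\overline\Reg$ gives a point of $\Reg$. Hence each
line of slope one meets $\partial\Reg$ at most once, and $\partial\Reg$ has measure
zero.

\begin{lemma}\label{lem:cut}
If $y$ is compatible with $\sigma$, then $y\T Uk^\sigma\ge b(w)T_w(y)$.
\end{lemma}
\begin{proof}
Let $S_r$ be the set of the top $r$ nodes. Then
$y=(\min_iy_i)\one+\sum_{r=1}^{N-1}t_r\one_{S_r}$ with $t_r\ge0$, and
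$T_w(y)=\sum_rt_rT_w(\one_{S_r})$ because the sets are nested. By \eqref{eq:ab},
$\one_{S_r}\T Uk^\sigma\ge b(w)T_w(\one_{S_r})$. Multiply by $t_r$, sum, and use
$U\one=0$.
\end{proof}

For the converse we must extend a partially defined map while preserving the
inequality
\begin{equation}\label{eq:diss}
(\xi-\xi')\T[\varphi(\xi)-\varphi(\xi')]\le m\T|\xi-\xi'| .
\end{equation}
Part (i) below adapts the classical extension argument for monotone maps
\cite{df}, which corresponds to $m=0$.

\begin{lemma}\label{lem:ext}
Let $m\ge0$, let $D\subset\R^n$ be a finite union of disjoint open balls, and let
$\varphi:D\to\R^n$ be a bounded Borel map satisfying \eqref{eq:diss} on $D$.
\begin{itemize}
\item[(i)] $\varphi$ has a bounded Borel extension satisfying \eqref{eq:diss} on
$\R^n$.
\item[(ii)] Suppose that $\varphi$ is locally constant outside finitely many
hyperplanes, and let $\tilde m>m$. Then some bounded Borel map $\tilde\varphi$
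satisfies \eqref{eq:diss} on $\R^n$ with $\tilde m$ in place of $m$, equals
$\varphi$ near the centres of the balls, and is the restriction of a $C^\infty$ map
on each open cell cut out by the hyperplanes.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $K$ be a compact convex set containing $\varphi(D)$. By Zorn's lemma, the
graph of $\varphi$ lies in a maximal set $M\subset\R^n\times K$ any two of whose
elements satisfy $(\xi-\xi')\T(v-v')\le m\T|\xi-\xi'|$. By maximality, $M$ is closed.

We show that for each $\xi$ there is $v$ with $(\xi,v)\in M$. By maximality and
compactness of $K$, it suffices to find $v\in K$ that satisfies the inequality
against finitely many given points $(\xi_k,v_k)\in M$. For a probability vector
$\theta$, put
\[
H(v,\theta)=\sum_k\theta_k\bigl[(\xi-\xi_k)\T(v-v_k)-m\T|\xi-\xi_k|\bigr].
\]
For $v=\sum_k\theta_kv_k\in K$, the triangle inequality gives
\begin{align*}
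\sum_k\theta_k(\xi-\xi_k)\T(v-v_k)
&=\tfrac12\sum_{k,l}\theta_k\theta_l(\xi_k-\xi_l)\T(v_k-v_l)\\
&\le\tfrac12\sum_{k,l}\theta_k\theta_l\,m\T|\xi_k-\xi_l|
\le\sum_k\theta_k\,m\T|\xi-\xi_k| .
\end{align*}
So $\max_\theta\min_vH\le0$. As $H$ is affine in each argument, the minimax theorem
yields $v\in K$ with $H(v,\theta)\le0$ for all $\theta$, as required. For
$\xi\notin D$, let $\varphi(\xi)$ be the lexicographically smallest $v$ with
$(\xi,v)\in M$. This selection is Borel since $M$ is closed and $K$ is compact.

(ii) Extend $\varphi$ as in (i), and let $\varphi_\eta$ be its convolution with a
smooth probability density supported in $\mathcal B_\eta(0)$. Inequality
\eqref{eq:diss} is preserved by translations and averages, so $\varphi_\eta$
satisfies it. Fix a smooth $\chi:\R^n\to[0,1]$, compactly supported in $D$ and equal
to $1$ near the centres. The map $\tilde\varphi=\chi\varphi+(1-\chi)\varphi_\eta$ has
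the stated regularity. Let
\[
E=(\xi-\xi')\T[\tilde\varphi(\xi)-\tilde\varphi(\xi')]-m\T|\xi-\xi'|,
\]
and let $C$ denote a constant independent of $\eta,\xi,\xi'$. The identity
\begin{align*}
\tilde\varphi(\xi)-\tilde\varphi(\xi')
={}&\chi(\xi)[\varphi(\xi)-\varphi(\xi')]
+(1-\chi(\xi))[\varphi_\eta(\xi)-\varphi_\eta(\xi')]\\
&+[\chi(\xi)-\chi(\xi')][\varphi(\xi')-\varphi_\eta(\xi')]
\end{align*}
gives $E\le C\|\xi-\xi'\|^2$. Moreover, $\tilde\varphi(\xi)$ and
$\tilde\varphi(\xi')$ are averages of values of the bounded map $\varphi$ at points
within distance $\eta$ of $\xi$ and $\xi'$. Applying \eqref{eq:diss} to those points
gives $E\le C\eta$. Therefore
$E\le C\sqrt\eta\,\|\xi-\xi'\|\le(\tilde m-m)\T|\xi-\xi'|$ for small $\eta$.
\end{proof}

\section{Convergence analysis}
\label{sec:conv}

We first show that positive gains with $(q/c,\mu/c_\rd)\in\Reg$ synchronize the
whole class $(q,\mu)$. We then show that this fails whenever the same point lies
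outside $\overline\Reg$.

\subsection{A sufficient condition on directed layers}

\begin{theorem}\label{thm:suff}
Consider \eqref{eq:net} with $(f,\Gamma,\Gamma_\rd)$ of class $(q,\mu)$. Suppose
that some weighting $w$ satisfies
\begin{equation}\label{eq:gains}
c\,a(w)\ge q,\qquad c_\rd\,b(w)\ge\mu,
\end{equation}
as is the case when $c,c_\rd>0$ and $(q/c,\mu/c_\rd)\in\Reg$. Then the network is
globally synchronizable, at an exponential rate. If also $\gamma>0$ and
$c_\rd b(w)>\mu$, every solution synchronizes in finite time.
\end{theorem}
\begin{proof}
We use the Lyapunov function of \cite{wuchua},
\[
V(x)=\tfrac12x\T(U\otimes P)x=\tfrac12\sum_{i<j}w_{ij}(x_i-x_j)\T P(x_i-x_j).
\]
For almost every $x$, each column $x^h$ has distinct entries and so determines a
ranking $\sigma_h$. Applying Assumption~\ref{ass:f} to each pair of nodes gives
\[
\nabla V\T F\le x\T(U\otimes Q)x+\sum_hm_hT_w(x^h)
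-c\,x\T(UL\otimes G)x-c_\rd\sum_h\gamma_h(x^h)\T Uk^{\sigma_h}.
\]
Since $U\one=L\one=0$, we have $y\T ULy\ge a(w)\,y\T Uy$ for all $y\in\R^N$.
Diagonalizing $G\ge0$ orthogonally, we get
$x\T(UL\otimes G)x\ge a(w)\,x\T(U\otimes G)x$. With Lemma~\ref{lem:cut},
Assumption~\ref{ass:inner} and \eqref{eq:gains}, this yields
\begin{equation}\label{eq:Vdot}
\nabla V\T F\le-2\eta V-(c_\rd b(w)-\mu)\sum_h\gamma_hT_w(x^h),\qquad
\eta\triangleq\frac{\lambda_{\min}(qG-\sym Q)}{\lambda_{\max}(P)}>0 .
\end{equation}
Both $\nabla V$ and the right-hand side are continuous in $x$. By \eqref{eq:fil},
the bound therefore holds at every $x$, with any element of $\mathcal F[F](x;t)$ in
place of $F$. Thus $\dot V\le-2\eta V$ almost everywhere along every solution.

As $w$ is connected, $\sqrt V$ is a norm on the quotient of $\R^{nN}$ by the
synchronous states, which proves the first claim. If $\gamma>0$, then
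$\sum_h\gamma_hT_w(x^h)$ is a norm on the same space. If moreover
$c_\rd b(w)>\mu$, then \eqref{eq:Vdot} gives $\dot V\le-\kappa\sqrt V$ with
$\kappa>0$, and $V$ vanishes in finite time.
\end{proof}

\subsection{Necessity of the condition}

Duality in high dimension is a known way to prove that quadratic certificates are
tight; it is used in robust control \cite{megretski} and, with operator extension,
in the worst-case analysis of algorithms \cite{ryu}. Two further difficulties arise
here. The layers scale differently with the state, and a dual solution may place
several agents at one point while giving them different inputs. We resolve the first
by giving the layers separate coordinates, and the second by a friction term in two
extra coordinates.

\begin{theorem}\label{thm:nec}
Let $A,A^\rd$ be arbitrary, and let $q,\mu\ge0$ and $c,c_\rd>0$ satisfy
$(q/c,\mu/c_\rd)\notin\overline\Reg$. Then there are
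\begin{itemize}
\item a dimension $n\le N(N-1)/2+3$,
\item a positive definite diagonal matrix $\Gamma_\rd$,
\item an autonomous field $f(\xi)=q'\xi+\varphi(\xi)$, with $\varphi$ bounded and
Borel,
\end{itemize}
such that $(f,I_n,\Gamma_\rd)$ is of class $(q,\mu)$ with $P=I_n$, and
\eqref{eq:net} has a constant Filippov solution that is not synchronous. If
$\mu>0$, then $f$ can be taken piecewise $C^\infty$, with finitely many switching
hyperplanes. If the bound on $n$ is dropped, one can also take $\Gamma_\rd=I_n$.
\end{theorem}
\begin{proof}
Choose $(\alpha,\beta)\notin\Reg$ with $\alpha<q/c$ and $\beta<\mu/c_\rd$, and fix
$q'\in(c\alpha,q)$. If $\mu=0$, let $\mu'=0$. Otherwise, fix $\mu'$ with
$\max\{0,c_\rd\beta\}<\mu'<\mu$. In both cases $\mu'\ge0$ and $\mu'/c_\rd>\beta$.

\emph{Step 1: separation.}
Let $\mathcal Y\subset\R^{N(N-1)/2}$ be the compact set of the vectors
$Y=(Y_{ij})_{i<j}$ of the following two types:
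\begin{align*}
\text{(I)}\quad&Y_{ij}=y_{ij}(Ly)_{ij}-\alpha y_{ij}^2,
&&y\perp\one,\ \|y\|=1;\\
\text{(II)}\quad&Y_{ij}=s_{ij}k^\sigma_{ij}-\beta|s_{ij}|,
&&s=\one_S,\ (\sigma,S)\text{ an ordered cut}.
\end{align*}
Suppose that the convex hull of $\mathcal Y$ misses the nonpositive orthant. Strict
separation gives $w\ge0$ with $\sum_{i<j}w_{ij}Y_{ij}>0$ for all
$Y\in\mathcal Y$. By the vectors of type II, every cut is crossed by a positive
$w_{ij}$, so $w$ is a weighting. It satisfies $a(w)>\alpha$ and $b(w)>\beta$, which
contradicts $(\alpha,\beta)\notin\Reg$. Hence, by Carath\'eodory's theorem, there
are $Y^1,\dots,Y^p\in\mathcal Y$ and $\theta_h>0$, with $1\le p\le N(N-1)/2+1$, such
that
\begin{equation}\label{eq:dual}
\sum_{h=1}^p\theta_hY^h\le0 .
\end{equation}

\emph{Step 2: a configuration of the agents.}
We assign one state coordinate to each $Y^h$. Let $\varepsilon>0$. If $Y^h$ is of
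type I and comes from $y^h$, set
\[
z^h=\sqrt{\theta_h/c}\;y^h,\qquad\gamma_h=\varepsilon,
\]
and let $\sigma_h$ be a ranking with which $y^h$ is compatible. If $Y^h$ is of type
II and comes from $\sigma_h$ and $s^h$, set
\[
z^h=\varepsilon s^h,\qquad\gamma_h=\theta_h/(c_\rd\varepsilon).
\]
In both cases, let $u^h=-cLz^h-c_\rd\gamma_hk^{\sigma_h}$. Let $z_i,u_i\in\R^p$
collect the $i$-th entries of these columns. No $z^h$ is constant, so the $z_i$ are
not all equal. The set of pairs with $z_i\ne z_j$ does not depend on $\varepsilon$.
Define
\[
\Phi_{ij}\triangleq\sum_{h=1}^p
\bigl[q'(z^h_{ij})^2+\mu'\gamma_h|z^h_{ij}|+z^h_{ij}u^h_{ij}\bigr].
\]
Substitution gives
\[
\Phi_{ij}=-\sum_h\theta_hY^h_{ij}
+\Bigl(\frac{q'}c-\alpha\Bigr)\sum_{\text{type I}}\theta_h(y^h_{ij})^2
+\Bigl(\frac{\mu'}{c_\rd}-\beta\Bigr)\sum_{\text{type II}}\theta_h|s^h_{ij}|
+O(\varepsilon).
\]
By \eqref{eq:dual}, we can fix $\varepsilon$ so small that
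\begin{equation}\label{eq:slack}
\Phi_{ij}>0\quad\text{whenever }z_i\ne z_j .
\end{equation}

If $\Gamma_\rd=I_n$ is wanted, we modify these data as follows, recomputing $u^h$
each time. First perturb the $\gamma_h$ to positive rationals, preserving
\eqref{eq:slack}. Next multiply all $z^h$ and $\gamma_h$ by a common denominator,
which multiplies $\Phi_{ij}$ by its square. Finally, replace column $h$ by
$\gamma_h^2$ copies of $z^h/\gamma_h$, each with ranking $\sigma_h$ and coefficient
$1$, which leaves $\Phi_{ij}$ unchanged. We still write $p$ for the number of
columns.

\emph{Step 3: the vector field.}
Let $n=p+2$, $\gamma_{p+1}=\gamma_{p+2}=1$ and $\Gamma_\rd=\diag(\gamma)$. Choose
unit vectors $\nu_i=(\cos\vartheta_i,\sin\vartheta_i)$ with distinct
$\vartheta_i\in(0,\pi/2)$, and define points of $\R^n$ by
\[
Z_i=(z_i,0),\qquad v_i^\pm=-(u_i+q'z_i,\ \pm\nu_i).
\]
Around each distinct point $Z$ among the $Z_i$, take the ball $\mathcal B_\rho(Z)$.
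On it, let $\varphi(\xi)$ be a minimizer of $v\T(\xi-Z)$ over
$v\in\{v_i^+,v_i^-:Z_i=Z\}$, with ties broken in a fixed order. This map is locally
constant outside finitely many hyperplanes.

For $\xi,\xi'$ in the same ball, adding the two minimality inequalities gives
$(\xi-\xi')\T[\varphi(\xi)-\varphi(\xi')]\le0$. For $Z_i\ne Z_j$ and any signs
$\tau,\tau'$, \eqref{eq:slack} gives
\[
(Z_i-Z_j)\T(v_i^\tau-v_j^{\tau'})=\mu'\gamma\T|Z_i-Z_j|-\Phi_{ij}
<\mu'\gamma\T|Z_i-Z_j| .
\]
So, for small $\rho$, the balls are disjoint and $\varphi$ satisfies
\eqref{eq:diss} on their union with $m=\mu'\gamma$. Apply Lemma~\ref{lem:ext}(i) if
$\mu=0$, and Lemma~\ref{lem:ext}(ii) with $\tilde m=\mu\gamma$ if $\mu>0$. We obtain
a bounded map on $\R^n$, still called $\varphi$, which is unchanged near each $Z_i$.
Then $f(\xi)=q'\xi+\varphi(\xi)$ satisfies Assumption~\ref{ass:f} with $P=I_n$,
$Q=q'I_n$ and $m=\mu\gamma$. Since $q'<q$, the triple $(f,I_n,\Gamma_\rd)$ is of
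class $(q,\mu)$.

\emph{Step 4: the equilibrium.}
We show that $0\in\mathcal F[F](x^*)$ for $x^*=(Z_1,\dots,Z_N)$. For $h\le p$,
choose $r^h\in\R^N$ with distinct entries and compatible with $\sigma_h$, and let
$r_i\in\R^p$ collect their $i$-th entries. For $\tau=\pm1$ and small $\delta>0$,
consider the state $x^\tau(\delta)$ with
\[
x_i^\tau(\delta)=(z_i+\delta^2r_i,\ \tau\delta\nu_i).
\]
All its columns have distinct entries, and column $h\le p$ is compatible with
$\sigma_h$. Moreover,
\[
(v_j^{\tau'})\T(x_i^\tau(\delta)-Z_i)=-\tau\tau'\delta\,\nu_j\T\nu_i+O(\delta^2),
\]
which, for small $\delta$, is minimized only by $(j,\tau')=(i,\tau)$. Hence
$\varphi=v_i^\tau$ near $x_i^\tau(\delta)$, and $F$ is continuous near
$x^\tau(\delta)$.

Let $\delta\to0$. The first $p$ components of the velocity of node $i$ tend to
$q'z_i-(u_i+q'z_i)+u_i=0$. The last two tend to
\[
\tau\Bigl(-\nu_i+c_\rd\sum_jA^\rd_{ij}\sign(\nu_j-\nu_i)\Bigr).
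\]
Thus $F(x^+(\delta))$ and $F(x^-(\delta))$ have opposite limits. Both limits belong
to $\mathcal F[F](x^*)$, because they are limits of values at points of continuity
that approach $x^*$. By convexity, $0\in\mathcal F[F](x^*)$. So $x(t)\equiv x^*$ is
a Filippov solution, and it is not synchronous.
\end{proof}

\section{Multiplex networks with specific structures}
\label{sec:multiplex}

\subsection{Layers with a common stationary distribution}

Let $\pi>0$ be a probability vector, $\Pi=\diag(\pi)$ and
$\pi(S)=\sum_{i\in S}\pi_i$. The flow of the sign layer across a cut, and its
asymmetry within a set, are
\[
W(S)=\sum_{i\in S,\,j\notin S}\pi_iA^\rd_{ij},\qquad
\Delta(S)=\sum_{i,j\in S,\ i<j}|\pi_iA^\rd_{ij}-\pi_jA^\rd_{ji}| .
\]

\begin{corollary}\label{cor:pi}
Suppose that $\pi\T L=\pi\T L_\rd=0$, and let
\[
a_\pi=\min_{\pi\T y=0,\ y\ne0}\frac{y\T\Pi Ly}{y\T\Pi y},\qquad
b_\pi=\min_{0<|S|<N}
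\frac{W(S)-\pi(S^c)\Delta(S)-\pi(S)\Delta(S^c)}{\pi(S)\pi(S^c)} .
\]
If $c\,a_\pi\ge q$ and $c_\rd b_\pi\ge\mu$, then \eqref{eq:net} is globally
synchronizable for every triple of class $(q,\mu)$.
\end{corollary}
\begin{proof}
Take $w_{ij}=\pi_i\pi_j$, the usual choice for linear coupling \cite{luchen}. Then
$U=\Pi-\pi\pi\T$ and $UL=\Pi L$, so $a(w)=a_\pi$. The second ratio in \eqref{eq:ab}
has denominator $\pi(S)\pi(S^c)$ and numerator
\[
\pi(S^c)\sum_{i\in S}\pi_ik^\sigma_i-\pi(S)\sum_{j\notin S}\pi_jk^\sigma_j .
\]
The first sum is at least $W(S)-\Delta(S)$, and the second is at most
$-W(S^c)+\Delta(S^c)$. Since $\pi\T L_\rd=0$ implies $W(S)=W(S^c)$, we get
$b(w)\ge b_\pi$. Theorem~\ref{thm:suff} applies.
\end{proof}

\begin{remark}[Undirected layers]\label{rem:undirected}
For symmetric layers and $\pi=\one/N$, we have $\Delta=0$, $a_\pi=\lambda_2(L)$ and
$b_\pi=2\delta_\rd$. Here
$\delta_\rd=\frac N2\min_S\sum_{i\in S,j\notin S}A^\rd_{ij}/(|S||S^c|)$ is the
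minimum density of \cite{automatica}. For two agents joined by unit links,
$a_\pi=b_\pi=2$, which gives the thresholds of \cite[Theorems~3 and~4]{source}.

In the symmetric case the coupling terms of $\nabla V\T F$ equal
\[
-\frac1N\sum_{i<j}(x_j-x_i)\T P
\bigl[cA_{ij}\Gamma(x_j-x_i)+c_\rd A^\rd_{ij}\Gamma_\rd\sign(x_j-x_i)\bigr],
\]
so they can be bounded link by link. Hence \eqref{eq:Vdot} still holds if
$\Gamma(x_j-x_i)$ is replaced by an antisymmetric $g(x_i,x_j;t)$ with
$(x_j-x_i)\T Pg\ge(x_j-x_i)\T G(x_j-x_i)$. It also still holds if $\Gamma_\rd$ only
satisfies $\xi\T P\Gamma_\rd\sign(\xi)\ge\gamma\T|\xi|$. This covers
\cite[Theorems~1 and~2]{source}, with $G\ge0$ throughout. It also covers
\cite[Theorem~6]{automatica}, which asks for $c_\rd\delta_\rd\ge\mu$.
\end{remark}

\subsection{Acyclic layers and directed rings}

\begin{corollary}\label{cor:dag}
Suppose that $A_{ij}=A^\rd_{ij}=0$ for $j\ge i$. Let $d=\min_{i\ge2}\sum_jA_{ij}$
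and $d_\rd=\min_{i\ge2}\sum_jA^\rd_{ij}$. Then
$\Reg=(-\infty,d)\times(-\infty,d_\rd)$. In particular, if $d,d_\rd>0$, the critical
gains for the class $(q,\mu)$ are $c^*=q/d$ and $c_\rd^*=\mu/d_\rd$.
\end{corollary}
\begin{proof}
Take $w_{1i}=r^i$ for $i\ge2$, with all other weights zero, and let $r\to0^+$. In
the first ratio of \eqref{eq:ab}, shift $y$ so that $y_1=0$ and put
$\zeta_i=r^{i/2}y_i$. Then $y\T Uy=\|\zeta\|^2$ and
\[
y\T ULy=\sum_{i\ge2}L_{ii}\zeta_i^2
-\sum_{2\le j<i}A_{ij}r^{(i-j)/2}\zeta_i\zeta_j,
\]
so $a(w)\ge d-O(\sqrt r)$. Since $k^\sigma_1=0$, the second ratio is an average,
with weights $r^j$, over the side of the cut that does not contain node $1$. The
averaged quantity is $k_j^\sigma$ if this side is $S$, and $-k_j^\sigma$ otherwise.
The smallest index on this side receives links only from the other side, so it
contributes its in-degree. Thus $b(w)\ge d_\rd-O(r)$.

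Conversely, let $w$ be any weighting. As $L$ is triangular, $d$ is an eigenvalue of
the map that it induces on $\R^N/\mathrm{span}(\one)$. A corresponding eigenvector
gives $a(w)\le d$. Next, let $\ell\ge2$ have in-degree $d_\rd$ in the sign layer. We
build $S$ in increasing order of index: exclude all $j<\ell$, include $\ell$, and
include $j>\ell$ exactly when $\sum_{l\in S}A^\rd_{jl}>\sum_{l\notin S}A^\rd_{jl}$.
Rank $S$ above $S^c$, with smaller indices higher within $S$ and larger indices
higher within $S^c$. Then, for all $j$,
\[
k^\sigma_j=\sum_{l\notin S}A^\rd_{jl}-\sum_{l\in S}A^\rd_{jl}.
\]
So $k^\sigma_\ell=d_\rd$, while $k^\sigma_j<0$ on $S\setminus\{\ell\}$ and
$k^\sigma_j\ge0$ on $S^c$. This ordered cut gives $b(w)\le d_\rd$.
\end{proof}

For spanning trees with unit weights and a common ordering, the critical gains are
therefore $q$ and $\mu$ for every $N$. Closing a directed path into a ring changes
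the answer completely.

\begin{corollary}\label{cor:ring}
Let $N\ge4$, and let the sign layer be the directed ring $A^\rd_{i,i+1}=1$, with
indices modulo $N$. For every diffusive layer, all $q\ge0$ and $\mu>0$, and all
$c,c_\rd>0$, some triple of class $(q,\mu)$ with piecewise $C^\infty$ field makes
\eqref{eq:net} not globally synchronizable.
\end{corollary}
\begin{proof}
Take $S=\{1,2\}$ and the ranking $2,1,3,4,\dots,N$, from top to bottom. Then
$k^\sigma_1=k^\sigma_N=-1$, and all other entries of $k^\sigma$ equal $1$. The
numerator of the second ratio in \eqref{eq:ab} is
\[
2w_{N2}-2\sum_{j=3}^{N-1}w_{1j}\le2(w_{N2}-w_{13}).
\]
The right-hand sides for the $N$ cyclic shifts of this ordered cut sum to zero.
Hence $b(w)\le0$ for every $w$, and Theorem~\ref{thm:nec} applies.
\end{proof}

\subsection*{Examples}

The agent in Corollary~\ref{cor:ring} depends on the gains. Our first example
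removes this dependence. It also shows that the failure can occur in the plane, on
an open set of initial states, and without sliding.

\begin{proposition}\label{prop:planar}
Let $N=4$, $n=2$ and $\Gamma=\Gamma_\rd=I_2$, and let both layers be the directed
ring with unit weights. For each $q>0$ there is an autonomous PWS field $f$,
satisfying Assumption~\ref{ass:f} with $P=I_2$, $Q=qI_2$ and $m=(2,2)$, with the
following property. For all $c>0$ and $c_\rd\ge0$, the solutions of \eqref{eq:net}
that start in some nonempty open set do not synchronize.
\end{proposition}
\begin{proof}
Let $J(\xi_1,\xi_2)=(\xi_2,-\xi_1)$, which commutes with $\sign$. Consider first the
relay oscillator $f_\omega(\xi)=-\omega J\xi+\sign(\xi)$. If $0<p_1<p_2$, the state
$x_i=J^{i-1}p$ is an equilibrium provided that
\[
-\omega Jp+(1,1)+c(Jp-p)+c_\rd(1,-1)=0 .
\]
With $\kappa=\omega-c$, the solution of this equation satisfies
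\[
p_1=\frac{c(1+c_\rd)-\kappa(1-c_\rd)}{c^2+\kappa^2},\qquad
p_2-p_1=\frac{2(\kappa-cc_\rd)}{c^2+\kappa^2}.
\]
Both are positive when $\kappa$ is slightly larger than $cc_\rd$, and so for some
rational $\omega>0$. Near this equilibrium all sign terms are constant. The network
is then affine, with matrix $-\omega I_4\otimes J-cL\otimes I_2$, whose symmetric
part is negative semidefinite. Hence a small ball around the equilibrium is forward
invariant, and no solution in it synchronizes.

Now enumerate all pairs $(\omega_k,\rho_k)$ of positive rationals. Choose smooth,
compactly supported $\chi_k:[0,\infty)\to[0,1]$ with $\chi_k=1$ on $[0,\rho_k]$ and
$\omega_kr|\chi_k'(r)|\le q$. This is possible because $\int^\infty\rd r/r$
diverges. Define
\[
f(\xi)=\sum_k\chi_k(\|\xi-o_k\|)\,f_{\omega_k}(\xi-o_k),
\]
with centres $o_k$ chosen so that the supports are at mutual distance at least one.
The rotational terms form a smooth field whose Jacobian has symmetric part at most
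$qI_2$. The sign terms form a field with components in $[-1,1]$. So
Assumption~\ref{ass:f} holds as stated. Given the gains, take $k$ with
$\omega_k=\omega$ and $\rho_k>\|p\|$, and translate the above equilibrium by $o_k$.
\end{proof}

By Corollary~\ref{cor:pi}, the same agent synchronizes on the \emph{undirected} ring
of four nodes as soon as $c>q/2$ and $c_\rd\ge1$.

Our second example shows that the two layers cannot be assessed separately. Let
$N=3$, and let the only nonzero weights be $A_{21}=30$, $A_{32}=1$,
$A^\rd_{23}=2$ and $A^\rd_{12}=1$. The layers are directed paths with opposite
orientations. Corollary~\ref{cor:dag}, applied to each layer with its own ordering,
gives $\sup_wa(w)=\sup_wb(w)=1$.

Nevertheless, $(0,0)\notin\overline\Reg$. Otherwise, a limit of normalized
weightings would give $w\ge0$, $w\ne0$, for which all numerators in \eqref{eq:ab}
are nonnegative. The ranking $1,2,3$ with $S=\{1\}$ gives $w_{12}\le w_{13}$. The
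ranking $3,1,2$ with $S=\{3\}$ gives $w_{13}\le2w_{23}$. Furthermore,
\[
y\T ULy=30w_{12}y_{21}^2+(w_{13}-30w_{23})y_{21}y_{32}+(w_{13}+w_{23})y_{32}^2,
\]
and nonnegativity of this form implies
\[
784w_{23}^2\le(30w_{23}-w_{13})^2\le120w_{12}(w_{13}+w_{23})\le720w_{23}^2 .
\]
Hence $w=0$, a contradiction. So $\overline\Reg$ contains no point with nonnegative
coordinates. For $c>q$ and $c_\rd=0$, Theorem~\ref{thm:suff} synchronizes the whole
QUAD class $(q,0)$. For the same $c$ and any $c_\rd>0$, Theorem~\ref{thm:nec} gives
a member of this class that does not synchronize.

\section{Conclusion}
\label{sec:concl}

Under Assumptions~\ref{ass:f} and~\ref{ass:inner}, worst-case synchronization on two
directed layers is decided, for positive gains off the boundary $\partial\Reg$, by
whether one weighting of the pairs of nodes suits both layers. If such a weighting
exists, it gives a Lyapunov function. If not, some admissible agent has a
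non-synchronous network equilibrium. We have not settled all points of
$\partial\Reg$, the exact region in a fixed small dimension, or directed layers with
nonlinear diffusion or with inner matrices outside Assumption~\ref{ass:inner}.

\end{document}
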